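# Global Convergence of Preconditioned Gradient Descent for Spike Deconvolution down to the Information-Theoretic Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $r$ point sources from $L$ snapshots of $N$ Fourier samples, blurred by a known point spread function. Gabet, Kalra, Ferreira Da Costa and Lee showed that preconditioned gradient descent (PGD) approaches the ground truth when the total noise energy is small. For white noise of variance $\sigma^2$, their condition reads $u^2/\sigma^2\gtrsim\kappa^2NL$, where $u^2$ is the energy of the weakest source and $\kappa$ is the dynamic range. We prove that, for well-separated sources, the same iteration with a greedy initialization converges as soon as $u^2/\sigma^2\gtrsim\log N+\sqrt{L\log N}$. The number of sources, the dynamic range and the rank of the amplitude matrix are unrestricted, and the signal-to-noise ratio of each snapshot may tend to zero. Lower bounds show that, for a given pulse shape, no estimator improves the noise threshold or the worst-case location error by more than a constant factor.

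## I. Introduction

In spike deconvolution, the positions and amplitudes of point sources are inferred from observations blurred by a point spread function (PSF). Radar, array processing and microscopy often supply many snapshots of one scene. A source may then be invisible in each snapshot and still be located from all of them together.

Subspace methods such as ESPRIT [2] and convex programs [3] solve this problem under separation conditions. Direct minimization of the non-linear least squares loss is cheap and adapts to the PSF, but the loss is non-convex. It is therefore natural to ask how much noise this approach tolerates.

### A. Contributions, Prior Art, and Organization of the Paper

Following work on diagonal preconditioners [4], Gabet et al. [1] analyze PGD with the full Gauss–Newton preconditioner, initialized by ESPRIT. For a fixed PSF shape, their Theorem 1 requires an initial error $O(1/\kappa)$ and a noise matrix with $\|Z\|_F\lesssim u/\kappa$. It bounds the limit superior of the error by $O(\|Z\|_F/u)$. Under white noise, neither the condition nor the bound improves when snapshots are added.

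We analyze the same iteration when the residual may be far larger than the signal. For white noise, in the units of Section I-C, the guarantees compare as follows.

| | Gabet et al. [1] | This paper |
|---|---|---|
| Sufficient $u^2/\sigma^2$ | $\kappa^2NL$ | $\log N+\sqrt{L\log N}$ |
| Location error | $\sigma\sqrt{NL}/u$ | $\sqrt{\log 2r}\,(\sigma/u+\sigma^2\sqrt L/u^2)$ |
| Iterates | approach a ball | converge to a local minimizer |
| Amplitude matrix | full row rank (for ESPRIT) | any nonzero rows |

The closest later result we know is that of Kalra et al. [5], on gradient descent for the variable projection loss. It proves consistency as $L\to\infty$. It needs a separation proportional to $\bar\kappa^2$ and an initial error $O(\bar\kappa^{-2})$, where $\bar\kappa=\|A^\star\|/u\ge\kappa$. Its error bound is $\sqrt r$ times the normalized spectral norm of an $N\times N$ residual covariance, so it is informative only when $u^2/\sigma^2\gtrsim\sqrt{rNL}$. Our separation condition does not involve the amplitudes, and our bounds depend on $N$ and $r$ only through logarithms. All comparisons with [1] refer to its arXiv version; a related EUSIPCO 2026 paper was not available to us.

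For one snapshot, near-optimal rates are known for Gradient-MUSIC [6], [7]. For several snapshots, prediction bounds are known for a penalized estimator [8], and the scale $\sqrt{L\log N}$ is familiar from support recovery on a grid [9].

We use several existing ideas. Subtracting a multiple of the identity from the noise covariance appears in [1], [5]. The derivative formulas for projections are from [10], and the linear rate of Gauss–Newton under a nonzero residual is classical [11]. Our initialization uses the selection rule of [12] and alternates selection with refinement, as in [13]–[15]. Tapering the data before a greedy search appears in [15], [16].

The main new ingredient is a two-step recursion for PGD from which the noise floor cancels. A triangular change of variables, ordered by source strength, then controls this recursion entrywise at any dynamic range.

Section II states the local convergence result, Theorem 1. Section III treats the initialization. Section IV gives the global guarantee and the lower bounds, and Section V concludes. Proofs are in the appendices.

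### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $F^{\mathsf H}$ for the adjoint, and $F^\dagger$ for the pseudo-inverse. Absolute values and inequalities of arrays, and products of two vectors, are entrywise. The distance from $t$ to $T\mathbb Z$ is $|t|_T$. The matching distance is $\mathrm{md}(\tau,\tau')=\min_\pi\max_j|\tau_j-\tau'_{\pi(j)}|_T$, where $\pi$ ranges over permutations. The positive constants $c,C$ may change between occurrences. They depend only on the parameter $M$ of Section I-D.

### C. Problem Formulation

Let $N$ be odd. For $|m|\le(N-1)/2$, let $G_m=\widehat g(m/T)$ be the Fourier samples of the PSF, and put $w_m=|G_m|^2$ and $\omega_m=2\pi m/T$. Choose the units of amplitude and time so that
$$\sum_m w_m=\sum_m w_m\omega_m^2=1 .$$
The unit of time is then the width of the PSF, and $T\le\pi N$ counts resolution cells. This rescaling does not affect PGD.

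Let $\phi(t)=(G_me^{-i\omega_mt})_m$. Let $\Phi_p(\tau)$ have columns $\phi^{(p)}(\tau_j)$, and write $\Phi=\Phi_0$. As in [1], we observe
$$Y=\Phi(\tau^\star)A^\star+Z\in\mathbb C^{N\times L}. \tag{1}$$
The rows $a_j^\star$ of $A^\star$ have norms $u_j>0$. Put $u=\min_ju_j$ and $\kappa=\max_ju_j/u$. Location errors are measured in the norm
$$\eta(e)=\max_j u_j|e_j|/u .$$

### D. Problem conditioning and critical metrics

Let $\Delta=\min_{j\ne l}|\tau_j^\star-\tau_l^\star|_T$, with $\Delta=T$ if $r=1$. Extending $w$ by zero, let $\rho=T\sum_{m\in\mathbb Z}|w_{m+1}-w_m|$. This is the discrete form of the flatness parameter $\rho_g$ of [1].

Let $K(t)=\sum_mw_me^{-i\omega_mt}$. We call the PSF *$M$-regular* if
$$\sum_m w_m\omega_m=0,\qquad \sum_m w_m\omega_m^6\le M,\qquad 1-|K(t)|^2\ge\frac{\min(1,|t|_T^2)}{M}\quad\text{for all }t. \tag{2}$$
The first condition holds for every real PSF. Define the *coherence*
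$$\mu=\sup_{t,i}\sum_{l\ne i}\bar K(t-\tau_l^\star),\qquad \bar K(t)=\max_{0\le p\le4}\ \max_{|t'-t|\le2}|K^{(p)}(t')|,$$
where $t\in\mathbb R$ and $i$ indexes a source nearest to $t$. Removing sources does not increase $\mu$. If $r\ge2$, then $\mu<1$ forces $\Delta>2$.

Apart from source $i$, the $n$th source on either side of $t$ is at distance at least $(n-\frac12)\Delta$. Hence, for $\Delta\ge8$ and $a\in\{1,2\}$,
$$\max_{p\le4}|K^{(p)}(t)|\le C|t|_T^{-a}\ \text{ for all }t\quad\Longrightarrow\quad\mu\le C\Delta^{-a}\sum_{n\le r}n^{-a}. \tag{3}$$
The ideal low-pass filter is regular and has $a=1$. Lemma 1 below reduces an arbitrary PSF to a regular one with $a=2$.

To measure the noise, fix a *noise floor* $s\ge0$ and a set $\mathcal T\subset\mathbb R$. With $\psi,\psi'$ ranging over $\{\phi^{(p)}(t):0\le p\le2,\ t\in\mathcal T\}$, let
$$\zeta=\sup_{\psi,j}\frac{|\psi^{\mathsf H}Za_j^{\star\mathsf H}|}{u_j},\qquad \nu=\sup_{\psi,\psi'}|\psi^{\mathsf H}(ZZ^{\mathsf H}-sI)\psi'|,\qquad \xi=\frac\zeta u+\frac\nu{u^2}.$$
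We write $\xi_{\rm loc}$ when $\mathcal T=\bigcup_j[\tau_j^\star-1,\tau_j^\star+1]$, and $\xi_{\rm all}$ when $\mathcal T=\mathbb R$. Finally, set
$$\gamma=\frac{u^2}{u^2+s}.$$
The number $s$ is a parameter of the analysis. PGD does not use it.

## II. Local Convergence of Preconditioned Gradient Descent

The loss is $\mathcal L(A,\tau)=\frac12\|\Phi(\tau)A-Y\|_F^2$, with $\tau$ real. The method of [1] multiplies the gradient by the inverse Gram matrix of the Jacobian and takes a unit step. Equivalently, it solves a linearized least squares problem.

**Algorithm 1 (PGD).** Given $\tau_0$, set $A_0=\Phi(\tau_0)^\dagger Y$. For $k\ge0$, compute
$$(A_{k+1},\delta_k)=\operatorname*{argmin}_{A\in\mathbb C^{r\times L},\ \delta\in\mathbb R^r}\|Y-\Phi(\tau_k)A-\Phi_1(\tau_k)\operatorname{diag}(\delta)A_k\|_F,\qquad \tau_{k+1}=\tau_k+\delta_k. \tag{4}$$

**Theorem 1 (Local convergence at any noise floor).** *Let the PSF be $M$-regular. There are constants $0<\epsilon<\beta\le1$ and $C_0$, depending only on $M$, with the following property. Suppose that, for some $s\ge0$,*
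$$\mu\le\epsilon,\qquad\xi_{\rm loc}\le\epsilon,\qquad\eta(\tau_0-\tau^\star)\le\epsilon .$$

*(i) In the region $\eta(\tau-\tau^\star)\le\beta$, the loss has exactly one stationary point $(\widehat A,\widehat\tau)$. It minimizes the loss on that region, and $\eta(\widehat\tau-\tau^\star)\le C_0\xi_{\rm loc}$.*

*(ii) The iterates of Algorithm 1 are well defined and converge to $(\widehat A,\widehat\tau)$, with*
$$\eta(\tau_k-\widehat\tau)\le e^{-\gamma k/6}.$$

With $s=0$, the theorem covers every noise matrix with $\|Z\|\le cu$. This removes the factor $\kappa$ from the condition of [1] and replaces the Frobenius norm by the spectral norm. With $s>0$, the noise can be arbitrarily large. The set of allowed initial locations contains the cube of radius $\epsilon/\kappa$, and the weakest source may start at distance $\epsilon$.

The exponent in (ii) has the right order in $\gamma$. Take $r=1$, a real PSF, $ZZ^{\mathsf H}=sI$ and $Za_1^{\star\mathsf H}=0$, which is possible when $L>N$. Then $\xi_{\rm all}=0$ and $A_k=\phi(\tau_{k-1})^{\mathsf H}Y$ for $k\ge1$. The error $e_k=\tau_k-\tau^\star$ satisfies
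$$e_{k+1}=e_k+\frac{u^2K'(e_k)K(e_{k-1})+sK'(e_k-e_{k-1})}{u^2K(e_{k-1})^2+s}=(1-\gamma)e_{k-1}+O(|e_k|^3+|e_{k-1}|^3).$$
The asymptotic rate is thus exactly $\sqrt{1-\gamma}$.

For small noise, the quadratic phase described in [1] holds at any separation and from a larger neighborhood. The following complement uses the standard Gauss–Newton argument. Let $a_{k,j}$ be the rows of $A_k$, and define $d_k\in\mathbb R_+^r$ by $d_{k,j}^2=\|a_{k,j}-a_j^\star\|^2+u_j^2|\tau_{k,j}-\tau_j^\star|^2$.

**Proposition 1.** *Suppose that $[\Phi,\Phi_1]$ has full column rank with smallest singular value at least $\lambda_-$, and that $\|\Phi_1\|,\|\Phi_2\|\le\lambda_+$, whenever $\|\tau-\tau^\star\|_\infty\le R$. Assume $R\le\min\{1/2,\lambda_-/(4\lambda_+)\}$. Run (4) from any $(A_0,\tau_0)$. If*
$$\Big(\sum_jd_{0,j}^2/u_j^2\Big)^{1/2}\le R/\sqrt\kappa,\qquad\|Z\|_F\le\lambda_-Ru/4,$$
*then, for all $k\ge1$,*
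$$\|d_k\|\le Ru,\qquad \|d_{k+1}\|\le\frac2{\lambda_-}\Big(\frac{\lambda_+}{u}\|d_k\|^2+\|Z\|_F\Big).$$

Suitable $R$ and $\lambda_\pm$ exist whenever $\Delta>0$ and $2r$ consecutive samples $G_m$ are nonzero, because confluent Vandermonde matrices are invertible. They do not depend on the amplitudes.

## III. Greedy Initialization Using Known PSF

The ESPRIT step of [1] needs $A^\star$ to have rank $r$, and it estimates a whole subspace of $\mathbb C^N$. We instead add the sources one at a time and let PGD refine them.

**Algorithm 2 (Initialization).** Fix a grid in $[0,T)$ and an integer $k_0$. Start from an empty list $\tau$ and repeat the following $r$ times.

1. Let $\Pi$ project onto the orthogonal complement of the columns of $\Phi(\tau)$. Call a grid point $t$ *eligible* if $\|\Pi\phi(t)\|^2\ge1/2$.
2. Append to $\tau$ an eligible point maximizing the *score* $\|\psi_t^{\mathsf H}Y\|^2$, where $\psi_t=\Pi\phi(t)/\|\Pi\phi(t)\|$.
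3. Update $\tau$ by $k_0$ iterations of Algorithm 1.

**Theorem 2.** *Let the PSF be $M$-regular. There is $\epsilon_1\in(0,\epsilon]$, depending only on $M$, with the following property. Suppose that $\mu$, $\xi_{\rm all}$ and the grid spacing are at most $\epsilon_1$, and that $k_0\ge6\gamma^{-1}\log(\kappa/\epsilon_1)$. Then the output of Algorithm 2 satisfies $\eta(\tau-\tau^\star)\le\epsilon$, up to relabeling and shifts by $T$.*

*Moreover, the largest score is at least $s+\frac34u^2$ in each of the $r$ rounds. After the last round, all scores are at most $s+\frac14u^2$.*

A grid of $O(1+T)$ points suffices. By the last assertion, $r$ need not be known if a threshold between these two levels is available.

The next lemma removes the regularity assumption.

**Lemma 1.** *Let the PSF be arbitrary, and let $\Delta\ge C\rho$. One can select consecutive rows of $Y$ and multiply them by numbers of modulus at most one, depending only on the PSF, so that the result has the form (1) with the same locations and:*

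- *an $M_0$-regular PSF, whose width lies between $c\rho$ and $C\rho$;*
- *coherence at most $C(\rho/\Delta)^2$;*
- *source energies $\vartheta u_j^2$, where $c/(1+\rho)\le\vartheta\le1$.*

*Here $M_0$, $c$ and $C$ are absolute constants.*

## IV. Global Convergence of PGD and Its Optimality

Theorems 1 and 2 together give a deterministic global guarantee. We now fix $A^\star$ and let $Z$ have independent $\mathcal{CN}(0,\sigma^2)$ entries. Set $s=\sigma^2L$ and
$$\mathsf I=\frac{u^4}{\sigma^2(u^2+\sigma^2L)} .$$

**Theorem 3 (Global convergence).** *Let the PSF be $M$-regular, let $\mu\le\epsilon_1$, and let $\alpha\in(0,1)$. Choose the grid and $k_0$ as in Theorem 2, and suppose that*
$$\mathsf I\ge C\log\frac{2+T}\alpha . \tag{5}$$
*With probability at least $1-\alpha$, Algorithm 1 initialized by Algorithm 2 converges at the rate of Theorem 1, and its limit satisfies, after relabeling,*
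$$|\widehat\tau_j-\tau_j^\star|_T\le C\,\frac u{u_j}\sqrt{\frac{\log(2r/\alpha)}{\mathsf I}}\qquad\text{for all }j. \tag{6}$$

*For an arbitrary PSF with $\Delta\ge C\rho$ and known $\sigma$, first apply Lemma 1 and add independent Gaussian noise to restore the variance $\sigma^2$ in every row. Run the algorithms on these data, with the parameters of the new model. Then the conclusion holds if $\mathsf I\ge C(1+\rho)^2\log(N/\alpha)$, with (6) multiplied by $\rho(1+\rho)$ and with absolute constants.*

The parameter $\rho$ reflects only the shape of the PSF. For the ideal low-pass filter it is bounded by an absolute constant.

For fixed $\alpha$, condition (5) holds once $u^2/\sigma^2\ge C(\log N+\sqrt{L\log N})$. The signal-to-noise ratio of one snapshot after matched filtering, $u^2/(\sigma^2L)$, may therefore be of order $\sqrt{\log N/L}$ for large $L$. Condition (5) also gives $\gamma^{-1}\le1+\sqrt L$, so $k_0$ of order $\sqrt L\log(2\kappa)$ always suffices.

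**Theorem 4 (Lower bounds).** *Let the PSF be arbitrary and let $3\le\Delta_0\le T/(4r)$. Consider the signals with $\Delta\ge\Delta_0$ and $u_1=\dots=u_r=u$. There is an absolute constant $c>0$ such that, for every estimator $\widetilde\tau$:*

*(a) if $\mathsf I\le c\log T$, then for some signal $\mathrm{md}(\widetilde\tau,\tau^\star)\ge1$ with probability at least $1/3$;*

*(b) for some signal, $\mathrm{md}(\widetilde\tau,\tau^\star)\ge c\min\{1,\sqrt{\log(2r)/\mathsf I}\}$ with probability at least $1/3$.*

Thus the threshold (5) and the worst-case error in (6) are optimal up to constants, including their logarithms.

## V. Conclusion

For well-separated sources, PGD converges down to the noise level at which localization becomes impossible, and its limit attains the minimax location error. Both statements hold up to constants that depend only on the shape of the PSF.

We have not computed these constants. In particular, we do not improve the numerical separation constant of [1], and for closer sources we only have the small-noise Proposition 1. The limit is shown to minimize the loss near the ground truth, not over all configurations. Extending Theorem 1 to clustered sources and to an unknown PSF remains open.

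## Appendix A: Proof of Theorem 1

Rescale so that $u=1$, and order the sources so that $u_1\le\dots\le u_r$. Put
$$v_j=\sqrt{u_j^2+s},\qquad\theta_j=u_j/v_j .$$
Let $U,V,\Theta$ be the diagonal matrices with entries $u_j,v_j,\theta_j$. Then
$$\sqrt\gamma=1/v_1=\theta_1\le\dots\le\theta_r\le1 .$$
Let $\mathcal B=\{\tau:\eta(\tau-\tau^\star)\le\beta\}$. We choose $\beta$ small and then $\epsilon$ small relative to $\beta$. The constants $C$ depend on neither.

The symbol $\mathcal E$ denotes an *envelope*: a nonnegative $r\times r$ matrix with row sums at most $C$ that depends **neither on $\tau$ nor on the iteration index**. It may change between occurrences. We use three facts.

- Sums and products of envelopes are envelopes.
- If $|F-I|\le\beta\mathcal E$, the Neumann series gives $|F^{-1}-I|\le\beta\mathcal E$. One envelope serves for all principal submatrices of $F$.
- For vectors $y,y'\ge0$, Cauchy–Schwarz gives $(\mathcal Ey)(\mathcal Ey')\le\mathcal E(y^2+y'^2)$.

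For $r\times L$ matrices, let $\mathsf n(F)$ be the vector of row norms, and let $\langle F,F'\rangle\in\mathbb R^r$ be the real part of the diagonal of $FF'^{\mathsf H}$. For vectors, $O(\cdot)$ is entrywise.

### Step 1: Estimates at a fixed $\tau\in\mathcal B$

Define
$$W=(\Phi^{\mathsf H}\Phi)^{-1},\quad\Pi=I-\Phi W\Phi^{\mathsf H},\quad X=W\Phi^{\mathsf H}\Phi_1,\quad S=\Phi_1^{\mathsf H}\Pi\Phi_1,$$
$$\bar A=W\Phi^{\mathsf H}Y,\qquad B=\Phi_1^{\mathsf H}\Pi Y,\qquad B'=\Phi_2^{\mathsf H}\Pi Y.$$
We have $\phi^{(p)}(t)^{\mathsf H}\phi^{(p')}(t')=(-1)^pK^{(p+p')}(t'-t)$. For $p,p'\le2$, the off-diagonal entries of $\Phi_p^{\mathsf H}\Phi_{p'}$ are therefore bounded by the numbers $\bar K(\tau_j^\star-\tau_l^\star)$, whose row sums are at most $\mu\le\beta$. The diagonal entries are bounded by $C$. They equal $1,1,0$ for $\Phi^{\mathsf H}\Phi$, $\Phi_1^{\mathsf H}\Phi_1$, $\Phi^{\mathsf H}\Phi_1$, respectively. Hence
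$$|\Phi_p^{\mathsf H}\Phi_{p'}|\le\mathcal E,\qquad |W-I|,\ |S-I|,\ |X|,\ |X^{\mathsf H}|\le\beta\mathcal E. \tag{7}$$

Let $\psi,\psi'$ be columns of $\Phi W$, $\Pi\Phi_1$ or $\Pi\Phi_2$. By (7), each is a combination of the vectors $\phi^{(p)}(\tau_l)$, $p\le2$, with coefficients of $\ell_1$ norm at most $C$.

Write $Y=\Phi A^\star+\widetilde Z$, where $\widetilde Z=Z+(\Phi(\tau^\star)-\Phi)A^\star$. By the mean value inequality, $\psi^{\mathsf H}(\widetilde Z-Z)$ is a combination of the unit rows $a_l^\star/u_l$ with coefficients of $\ell_1$ norm at most $C\eta(\tau-\tau^\star)$. With $\xi_\tau=\xi_{\rm loc}+\eta(\tau-\tau^\star)\le2\beta$, it follows that
$$|\psi^{\mathsf H}\widetilde Za_l^{\star\mathsf H}|\le C\xi_\tau u_l,\qquad|\psi^{\mathsf H}(\widetilde Z\widetilde Z^{\mathsf H}-sI)\psi'|\le C\xi_\tau .$$
Since $\bar A=A^\star+W\Phi^{\mathsf H}\widetilde Z$, $\Pi Y=\Pi\widetilde Z$ and $\Pi\Phi=0$, we obtain
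$$\begin{aligned}
(\bar A\bar A^{\mathsf H})_{jl}&=(A^\star A^{\star\mathsf H})_{jl}+sW_{jl}+O(\xi_\tau u_ju_l),\\
(BB^{\mathsf H})_{jl}&=sS_{jl}+O(\xi_\tau),\\
(B\bar A^{\mathsf H})_{jl},\ (B'\bar A^{\mathsf H})_{jl}&=O(\xi_\tau u_l).
\end{aligned}\tag{8}$$
The same estimates give $\mathsf n(\bar A)_j=(1+O(\beta))v_j$ and $\mathsf n(B)_j,\mathsf n(B')_j\le Cv_1$.

For $\delta\in\mathbb R^r$ and $D=\operatorname{diag}(\delta)$, we claim that
$$\big|\langle SD\bar A,\bar A\rangle-\langle WDB,B\rangle-U^2\delta\big|\le\beta U\mathcal EU|\delta|. \tag{9}$$
In coordinate $j$ of the first two terms, the coefficient of $\delta_l$ is
$$\operatorname{Re}\big[S_{jl}(\bar A\bar A^{\mathsf H})_{lj}-W_{jl}(BB^{\mathsf H})_{lj}\big].$$
By (8), the noise floor contributes $s\operatorname{Re}(S_{jl}W_{lj}-W_{jl}S_{lj})$. This is zero, because $S$ and $W$ are Hermitian. The remaining terms give (9) by (7) and (8).

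### Step 2: The stationary point

The function $f(\tau)=\min_A\mathcal L(A,\tau)$ has gradient $-h$, where $h=\langle B,\bar A\rangle$. Let a dot denote differentiation in the direction $\delta$. Differentiating the pseudo-inverse and the projector gives
$$\dot{\bar A}=-XD\bar A+WDB,\qquad\dot B=DB'-SD\bar A-X^{\mathsf H}DB. \tag{10}$$
Two of the five terms of $\dot h$ are those in (9), with the opposite sign. The other three are bounded using (7) and the last line of (8). Thus
$$|\dot h+U^2\delta|\le\beta U\mathcal EU|\delta|,\qquad|h_j(\tau)|\le C\xi_\tau u_j. \tag{11}$$

By (11), the map $\tau\mapsto\tau+U^{-2}h(\tau)$ is $\frac12$-Lipschitz on $\mathcal B$ for the norm $\eta$. It moves $\tau^\star$ by at most $C\xi_{\rm loc}\le\beta/2$. It therefore has a unique fixed point $\widehat\tau\in\mathcal B$, and $\eta(\widehat\tau-\tau^\star)\le C_0\xi_{\rm loc}$.

By (11) and Gershgorin's theorem, $U^{-1}\nabla^2f\,U^{-1}$ is positive definite on $\mathcal B$, so $\widehat\tau$ minimizes $f$ there. A pair $(A,\tau)$ with $\tau\in\mathcal B$ is stationary exactly when $A=\bar A(\tau)$ and $h(\tau)=0$. This proves (i).

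### Step 3: A two-step recursion

A subscript $k$ on the matrices of Step 1 means evaluation at $\tau_k$. Put
$$E_k=A_k-\bar A_k,\qquad D_k=\operatorname{diag}(\delta_k),\qquad x_k=V\delta_k,\qquad y_k=|x_k|+\mathsf n(E_k).$$
Call iterate $k$ *admissible* if $\tau_k\in\mathcal B$ and all entries of $\mathsf n(E_k)$ are at most $\beta$.

The normal equations of (4) are
$$A_{k+1}=\bar A_k-X_kD_kA_k,\qquad\langle S_kD_kA_k,A_k\rangle=\langle B_k,A_k\rangle. \tag{12}$$
The second equation reads $H_kx_k=q_k$, where
$$(H_k)_{jl}=\frac{\operatorname{Re}[(S_k)_{jl}(A_kA_k^{\mathsf H})_{lj}]}{v_jv_l},\qquad q_k=V^{-1}\langle B_k,A_k\rangle .$$
At an admissible iterate, $\mathsf n(A_k)_j=(1+O(\beta))v_j$. Hence $|H_k-I|\le\beta\mathcal E$, and the step is uniquely defined.

Suppose that iterate $k$ is admissible and $\tau_{k+1}\in\mathcal B$. Note that $|\delta_k|\le\theta_1|x_k|$. On the segment $\tau_k+t\delta_k$, $0\le t\le1$, equations (7) and (10) and the product rule give
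$$\mathsf n(\dot{\bar A}),\ \mathsf n(\dot B)\le\mathcal E|x_k|,\qquad|\dot W|,\ |\dot S|,\ |\dot X|\le\mathcal E|D_k|\mathcal E. \tag{13}$$
By (12), $E_{k+1}=-X_kD_kA_k-\int_0^1\dot{\bar A}\,dt$. Inserting (10) yields
$$E_{k+1}+W_kD_kB_k=\int_0^1\big[(XD_k\bar A-X_kD_kA_k)-(WD_kB-W_kD_kB_k)\big]\,dt .$$
Split the first difference as $(X-X_k)D_k\bar A+X_kD_k(\bar A-A_k)$. By (13), both parts have row norms at most $\mathcal E|D_k|\mathcal Ey_k\le\theta_1\mathcal Ey_k^2$. The second difference splits in the same way. We conclude that
$$\mathsf n(E_{k+1})\le\mathcal E|x_k|,\qquad\mathsf n(E_{k+1}+W_kD_kB_k)\le\theta_1\mathcal Ey_k^2. \tag{14}$$

Now $Vq_{k+1}=h(\tau_{k+1})+\langle B_{k+1},E_{k+1}\rangle$. Using (13), (14) and $\mathsf n(B_k)_j\le C/\theta_1$, we get
$$Vq_{k+1}=h(\tau_{k+1})-\langle W_kD_kB_k,B_k\rangle+O(\mathcal Ey_k^2).$$
On the other hand, (12) gives
$$\begin{aligned}Vq_k&=\langle S_kD_k\bar A_k,\bar A_k\rangle+\langle S_kD_kE_k,A_k\rangle+\langle S_kD_k\bar A_k,E_k\rangle\\&=\langle S_kD_k\bar A_k,\bar A_k\rangle+O(\theta_1V\mathcal Ey_k^2),\end{aligned}$$
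where we used $\theta_1v_j\ge1$.

Let $R_k=\Theta\mathcal E(\beta\Theta|x_k|+y_k^2)$. Integrating (11) along the segment gives
$$V^{-1}\big(h(\tau_{k+1})-h(\tau_k)\big)=-\Theta^2x_k+O(R_k). \tag{15}$$
Add the expressions for $Vq_{k+1}$ and $Vq_k$, and apply (9) and (15). The result is
$$q_{k+1}+q_k=V^{-1}h(\tau_k)+O(R_k). \tag{16}$$
If iterates $k,k+1,k+2$ are admissible, subtracting two consecutive instances of (16) and using (15) gives
$$q_{k+2}=q_k-\Theta^2x_k+O(R_k+R_{k+1}). \tag{17}$$
Set all vectors with negative index to zero. Since $E_0=0$, we have $q_0=V^{-1}h(\tau_0)$. Thus (16) shows that (17) also holds for $k=-1$.

Finally, $\mathsf n(A_{k+1}-A_k)\le\mathcal Ey_k$ by (12). Together with (13), this gives, for consecutive admissible iterates,
$$|H_{k+1}-H_k|\le\theta_1\,\mathcal E\operatorname{diag}(\mathcal Ey_k)\,\mathcal E. \tag{18}$$

### Step 4: A triangular change of variables

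In (17), coordinate $j$ is damped at rate $\theta_j^2$. These rates can differ greatly, and $H_k^{-1}$ mixes the coordinates. We therefore invert $H_k$ in two triangular stages.

Let row $j$ of $\Lambda_k$ be the last row of the inverse of the leading $j\times j$ block of $H_k$, padded with zeros. Then $\Lambda_k$ is lower triangular, and $\Lambda_kH_k$ is upper triangular with unit diagonal. Moreover,
$$|\Lambda_k-I|\le\beta\mathcal E,\qquad|(\Lambda_kH_k)^{-1}-I|\le\beta\mathcal E.$$
Because the $\theta_j$ are nondecreasing,
$$|F|\Theta\le\Theta|F|\ \text{ for lower triangular }F,\qquad\Theta|F|\le|F|\Theta\ \text{ for upper triangular }F. \tag{19}$$
Put $z_k=\Lambda_kq_k=\Lambda_kH_kx_k$. By (19) and (14),
$$\Theta|x_k-z_k|\le\beta\mathcal E\Theta|z_k|,\qquad |x_k|,\ |q_k|\le\mathcal E|z_k|,\qquad y_k\le\mathcal E(|z_k|+|z_{k-1}|). \tag{20}$$

Consider the identity
$$\begin{aligned}z_{k+2}-(I-\Theta^2)z_k={}&\Lambda_{k+2}(q_{k+2}-q_k+\Theta^2x_k)+(\Lambda_{k+2}-\Lambda_k)q_k\\&-(\Lambda_{k+2}-I)\Theta^2x_k-\Theta^2(x_k-z_k).\end{aligned}$$
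For $k=-1$, only the first term is present. We bound the terms in turn.

- The first is $O(R_k+R_{k+1})$, with a larger envelope, by (17) and (19).
- The resolvent identity on each leading block gives $|\Lambda_{k+2}-\Lambda_k|\le\mathcal E|H_{k+2}-H_k|\mathcal E$. By (18) and $|q_k|\le\mathcal Ey_k$, the second term is at most $\theta_1\mathcal E(y_k^2+y_{k+1}^2)$.
- The last two are at most $\beta\Theta\mathcal E\Theta|z_k|$, by (19) and (20).

If $|z_{i,j}|\le\beta\theta_j$ for all $i\le k+1$ and all $j$, then $z_i^2\le\beta\Theta|z_i|$ for these $i$. With (20), we arrive at
$$|z_{k+2}|\le(I-\Theta^2)|z_k|+\beta\,\Theta\mathcal E\Theta\,(|z_{k-1}|+|z_k|+|z_{k+1}|). \tag{21}$$

### Step 5: Induction

Iterate $0$ is admissible. By (11), $|q_{0,j}|\le C\epsilon\theta_j$, so (19) gives $|z_{0,j}|\le C\epsilon\theta_j$.

Assume that iterates $0,\dots,n$ are admissible and that $|z_{k,j}|\le\beta\theta_j$ for all $k<n$ and all $j$. Put
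$$\varrho=\sqrt{1+\gamma/2},\qquad b_k=\varrho^k|z_k|,\qquad\Sigma=\max_j\ \theta_j\sum_{k\le n}b_{k,j}.$$
We have $\varrho^2(1-\theta_j^2)\le1-\theta_j^2/2$. Multiply (21) by $\varrho^{k+2}$ and sum over $-1\le k\le n-2$. Since the envelope does not depend on $k$,
$$b_{n,j}+b_{n-1,j}+\frac{\theta_j^2}2\sum_{k\le n-2}b_{k,j}\le b_{0,j}+C\beta\theta_j\Sigma\le C\theta_j(\epsilon+\beta\Sigma).$$
Dividing by $\theta_j\le1$ gives $\Sigma/2\le C(\epsilon+\beta\Sigma)$. For small $\beta$, this implies $\Sigma\le C\epsilon$, and then $|z_{n,j}|\le C\epsilon\theta_j\varrho^{-n}$. Since $U|\delta_k|=\Theta|x_k|\le\mathcal E\Theta|z_k|$, we also have
$$\max_j\sum_{k\le n}\varrho^ku_j|\delta_{k,j}|\le C\epsilon. \tag{22}$$
For $\epsilon$ small relative to $\beta$, it follows that $|z_{n,j}|\le\beta\theta_j$ and $\tau_{n+1}\in\mathcal B$. Then (14) gives $\mathsf n(E_{n+1})_j\le C\epsilon\varrho^{-n}\le\beta$. This completes the induction.

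By (22), $\tau_k$ converges in $\mathcal B$. Also $E_k\to0$ and $q_k\to0$, so $h(\tau_k)=Vq_k-\langle B_k,E_k\rangle\to0$. The limit is therefore $(\widehat A,\widehat\tau)$. Finally, (22) gives
$$\eta(\tau_k-\widehat\tau)\le C\epsilon\varrho^{-k}\le e^{-\gamma k/6},$$
because $1+\gamma/2\ge e^{\gamma/3}$ on $[0,1]$. ∎

## Appendix B: Proof of Proposition 1

Let $Q_k=\sum_jd_{k,j}^2/u_j$ and $e_k=\tau_k-\tau^\star$. The hypothesis gives $Q_0\le R^2u$.

Suppose that $Q_k\le R^2u$. Then $d_{k,j}\le Ru_j$, so $\|e_k\|_\infty\le R$ and $\|a_{k,j}\|\ge u_j/2$. The real-linear map
$$\mathcal J(A,\delta)=\Phi(\tau_k)A+\Phi_1(\tau_k)\operatorname{diag}(\delta)A_k$$
is therefore injective. With $D=\operatorname{diag}(e_k)$, Taylor's formula gives
$$Y-\mathcal J(A^\star,-e_k)=Z+\int_0^1(1-t)\Phi_2(\tau_k-te_k)D^2A^\star\,dt+\Phi_1(\tau_k)D(A_k-A^\star).$$
Each of the last two terms has Frobenius norm at most $\lambda_+Q_k/2$.

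By (4), the orthogonal projection of the left side onto the range of $\mathcal J$ is $\mathcal J(A_{k+1}-A^\star,e_{k+1})$. Its norm is at least $\lambda_-\|d_{k+1}\|/2$. Hence
$$\|d_{k+1}\|\le\frac2{\lambda_-}(\lambda_+Q_k+\|Z\|_F)\le Ru .$$
Since $Q_{k+1}\le\|d_{k+1}\|^2/u\le R^2u$, both claims follow by induction. ∎

## Appendix C: Proof of Theorem 2

For a set $J$ of sources, let $\bar u_J=\max_{l\notin J}u_l$, with $\bar u_J=u$ if $J$ contains every source. Let $C_1=10C_0+1$. We show that, after each round, the current list can be indexed by a set $J$ so that
$$u_j\ge\bar u_J/2,\qquad u_j|\tau_j-\tau_j^\star|\le C_1\epsilon_1\bar u_J\qquad(j\in J). \tag{23}$$
This holds for the empty list. Below, the *weight* of a combination of the unit rows $a_l^\star/u_l$ is the $\ell_1$ norm of its coefficients.

*Selection.* Let $t$ be a grid point and $i$ a source nearest to it. With $\Phi$ and $W$ formed from the current list,
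$$(\Pi\phi(t))^{\mathsf H}=\phi(t)^{\mathsf H}-\big(\phi(t)^{\mathsf H}\Phi W\big)\Phi^{\mathsf H}.$$
The row vector in parentheses has $\ell_1$ norm at most $C$, and at most $C\mu$ if $i\notin J$. In the latter case $\|\Pi\phi(t)\|=1+O(\mu)$, so $t$ is eligible.

For eligible $t$, the relation $\psi_t^{\mathsf H}\Phi=0$ gives
$$\psi_t^{\mathsf H}(Y-Z)=\sum_{j\in J}\psi_t^{\mathsf H}\big(\phi(\tau_j^\star)-\phi(\tau_j)\big)a_j^\star+\sum_{l\notin J}\psi_t^{\mathsf H}\phi(\tau_l^\star)a_l^\star .$$
By (23) and the mean value inequality, the first sum has weight at most $C\epsilon_1\bar u_J$. By the definition of $\mu$, the second equals $\mathbf 1_{i\notin J}K(\tau_i^\star-t)a_i^\star$ plus a combination of weight at most $C\mu\bar u_J$. The bounds $\zeta\le\epsilon_1u$ and $\nu\le\epsilon_1u^2$ now yield
$$\|\psi_t^{\mathsf H}Y\|^2=s+\mathbf 1_{i\notin J}\,u_i^2|K(t-\tau_i^\star)|^2+O(\epsilon_1\bar u_J^2). \tag{24}$$

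Suppose a source is missing. Since $|K(t)|^2\ge1-t^2$, the grid point nearest to the strongest missing source has score at least $s+(1-C\epsilon_1)\bar u_J^2$. By (24) and (2), the selected point therefore satisfies
$$i\notin J,\qquad u_i\ge\bar u_J/2,\qquad|t-\tau_i^\star|_T\le C\sqrt{\epsilon_1}.$$
For small $\epsilon_1$, this lower bound on the score and (24) also give the two score assertions of the theorem.

*Refinement.* Let $J'=J\cup\{i\}$ and $u'=\min_{j\in J'}u_j$. Then $\bar u_{J'}\le\bar u_J\le2u'$. Regard $Y$ as an observation of the sources in $J'$ with noise
$$Z'=Z+\sum_{l\notin J'}\phi(\tau_l^\star)a_l^\star .$$
If $t$ is within distance one of a source in $J'$ and $p\le2$, then $\phi^{(p)}(t)^{\mathsf H}(Z'-Z)$ has weight at most $\mu\bar u_{J'}$. With the same $s$, the local noise parameters of this smaller model thus satisfy
$$\zeta'\le2\epsilon_1\bar u_{J'},\qquad\nu'\le4\epsilon_1\bar u_{J'}^2,\qquad\xi'_{\rm loc}\le10\epsilon_1\bar u_{J'}/u'\le20\epsilon_1 .$$
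Its coherence is at most $\mu$, its rate parameter is at least $\gamma$, and its initial weighted error is at most $C\sqrt{\epsilon_1}$. For small $\epsilon_1$, Theorem 1 applies. After $k_0$ iterations,
$$u_j|\tau_j-\tau_j^\star|\le u'\big(C_0\xi'_{\rm loc}+e^{-\gamma k_0/6}\big)\le10C_0\epsilon_1\bar u_{J'}+\epsilon_1u\le C_1\epsilon_1\bar u_{J'}$$
for all $j\in J'$. This proves (23) for $J'$. After $r$ rounds, $\eta(\tau-\tau^\star)\le C_1\epsilon_1\le\epsilon$. ∎

## Appendix D: Proof of Lemma 1

All constants in this appendix are absolute. Let $n=\lfloor T/(8\rho)\rfloor$. Since $T\ge\Delta\ge C\rho$, we have $n\ge2$.

Partition $\mathbb Z$ into blocks of $2n+1$ consecutive integers. Replacing $w$ by its minimum on each block removes a total mass of at most $2n\rho/T\le1/4$. By Chebyshev's inequality, the indices with $|\omega_m|\le2$ carry mass at least $3/4$. They meet at most $C(1+\rho)$ blocks. Hence some block, with center $m_0$ and minimum $\underline w$, satisfies
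$$(2n+1)\,\underline w\ge c/(1+\rho).$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $|m|\le n$, multiply row $m_0+m$ of $Y$ by $\sqrt{\underline w\,\chi(m/n)}/G_{m_0+m}$, and discard the other rows. The multipliers have modulus at most one. The shift by $m_0$ only multiplies each $a_j^\star$ by a number of modulus one. The energies are multiplied by $\vartheta=\underline w\sum_m\chi(m/n)$, which lies in $[c/(1+\rho),1]$.

The new weights are proportional to $\chi(m/n)$. They are symmetric, and the new width is comparable to $T/n$, hence to $\rho$. Pass to the new units, in which the period is comparable to $n$ and $|\omega_m|\le C$. The first two conditions in (2) are then clear. For the third,
$$1-|K(t)|^2=\sum_{m,m'}w_mw_{m'}\big(1-\cos(\omega_{m-m'}t)\big)\ge\frac cn\sum_{1\le d\le n/2}\big(1-\cos(\omega_dt)\big)\ge c\min(1,|t|_T^2),$$
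where the last step is the usual estimate for the Dirichlet kernel.

For $p\le4$, the second differences of $w_m\omega_m^p$ have $\ell_1$ norm at most $C/n^2$. Two summations by parts give $|K^{(p)}(t)|\le C|t|_T^{-2}$. The coherence bound follows from (3). ∎

## Appendix E: Proof of Theorem 3

Fix vectors $\psi,\psi'$ of norm at most $C$, and let $q\ge2$. The variable $\psi^{\mathsf H}Za_j^{\star\mathsf H}/u_j$ is Gaussian, with $L^q$ norm at most $C\sigma\sqrt q$. The variable $\psi^{\mathsf H}(ZZ^{\mathsf H}-\sigma^2LI)\psi'$ is a sum of $L$ independent centered variables of subexponential norm at most $C\sigma^2$. By Bernstein's inequality [17, Thm. 2.8.1], its $L^q$ norm is at most $C\sigma^2(\sqrt{Lq}+q)$.

On an interval of length one, $\sup|F|\le\int(|F|+|F'|)$. Apply this in each time variable, and note that $\|\phi^{(p)}\|\le C$ for $p\le3$ by (2). By Minkowski's inequality, the same moment bounds hold for the suprema over $\psi=\phi^{(p)}(t)$ and $\psi'=\phi^{(p')}(t')$, where $p,p'\le2$ and $t,t'$ range over unit intervals.

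Suppose $\mathcal T$ is covered modulo $T$ by $n\ge r$ unit intervals. There are then at most $12n^2$ such suprema. Take $q=\log(24n^2/\alpha)$. Markov's inequality and a union bound show that, with probability at least $1-\alpha/2$,
$$\xi\le C\Big(\frac{\sigma\sqrt q}u+\frac{\sigma^2(\sqrt{Lq}+q)}{u^2}\Big)\le C\Big(\sqrt{\frac q{\mathsf I}}+\frac q{\mathsf I}\Big).$$
Use $n=\lceil T\rceil\ge r$ for $\xi_{\rm all}$, and $n=2r$ for $\xi_{\rm loc}$. Under (5), with probability at least $1-\alpha$,
$$\xi_{\rm all}\le\epsilon_1,\qquad\xi_{\rm loc}\le C\sqrt{\log(2r/\alpha)/\mathsf I}.$$
Theorems 2 and 1 give the first assertion.

For an arbitrary PSF, the preprocessed data follow (1) with white noise of variance $\sigma^2$ and an $M_0$-regular PSF. The coherence is at most $\epsilon_1$ once $\Delta/\rho$ is large enough. The new value of $\mathsf I$ is at least $\vartheta^2\mathsf I$. The new unit of time is at most $C\rho$, and the period in that unit is at most $\pi N$. The second assertion follows from the first. ∎

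## Appendix F: Proof of Theorem 4

We use the following case of [18, Thm. 2.5]. Let $n\ge2$, and let $P_0,\dots,P_n$ be laws whose parameters are pairwise at distance at least $2a$. If $\mathrm{KL}(P_i\|P_0)\le\frac1{32}\log n$ for all $i$, then every estimator has error at least $a$ with probability at least $1/3$ under some $P_i$.

Scale so that $\sigma=1$. Give the entries of $A^\star$ independent uniform signs and modulus $\lambda=u/\sqrt L$. Every row then has norm $u$. A lower bound on the error probability under this prior also holds for at least one choice of signs.

First consider one source and one snapshot. Let $Q_t$ be the law of $\pm\lambda\phi(t)+z$, and put $d=\|\phi(t)-\phi(t')\|\le\min(2,|t-t'|)$. Joint convexity of the divergence gives $\mathrm{KL}(Q_t\|Q_{t'})\le\lambda^2d^2$.

The density of $Q_t$ relative to pure noise is
$$\ell_t(y)=e^{-\lambda^2}\cosh\big(2\lambda\operatorname{Re}\phi(t)^{\mathsf H}y\big)\ge e^{-\lambda^2}.$$
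Under pure noise, $\mathbb E\,\ell_t\ell_{t'}=\cosh(2\lambda^2-\lambda^2d^2)$. For $\lambda\le1$, bounding the divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_t\|Q_{t'})\le\mathbb E\frac{(\ell_t-\ell_{t'})^2}{\ell_{t'}}\le2e^{\lambda^2}\big[\cosh(2\lambda^2)-\cosh(2\lambda^2-\lambda^2d^2)\big]\le C\lambda^4d^2 .$$
The snapshots are independent, and $L\min(\lambda^2,\lambda^4)\le2\mathsf I$. Adding the other sources, with their independent signs, cannot increase the divergence. Thus moving one source by $t_0$ changes the law of $Y$ by a divergence of at most
$$C\,\mathsf I\min(1,t_0^2). \tag{25}$$

Let $P_0$ correspond to the locations $0,2\Delta_0,\dots,2(r-1)\Delta_0$.

For (a), move the last source to the right by $3i$, for $1\le i\le n=\lfloor T/6\rfloor$. Since $T\ge12$, we have $n\ge2$ and $\log n\ge c\log T$. All configurations have separation at least $\Delta_0$, and their pairwise matching distances are at least $3$. By (25), the cited bound applies when $\mathsf I\le c\log T$.

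For (b), move any one source by $\pm t_0$, where $t_0=\min\{1,c\sqrt{\log(2r)/\mathsf I}\}$. This gives $n=2r$ alternatives with separation at least $\Delta_0$. All pairwise matching distances are at least $t_0$. By (25), the cited bound applies with $a=t_0/2$. ∎

## References

[1] J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, "Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution," arXiv:2502.08035, 2025.

[2] R. Roy and T. Kailath, "ESPRIT—estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[3] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[4] M. Ferreira Da Costa and Y. Chi, "Local geometry of nonconvex spike deconvolution from low-pass measurements," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

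[5] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection," arXiv:2607.09593, 2026.

[6] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842, 2025.

[7] A. Fannjiang and W. Li, "Multidimensional Gradient-MUSIC: A global nonconvex optimization framework for optimal resolution," arXiv:2603.27379, 2026.

[8] C. Butucea, J.-F. Delmas, A. Dutfoy, and C. Hardy, "Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary," arXiv:2210.16311, 2022.

[9] M. Kolar, J. Lafferty, and L. Wasserman, "Union support recovery in multi-task learning," *J. Mach. Learn. Res.*, vol. 12, 2011.

[10] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, vol. 10, 1973.

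[11] A. Ruhe and P.-Å. Wedin, "Algorithms for separable nonlinear least squares problems," *SIAM Review*, vol. 22, 1980.

[12] I. Ziskind and M. Wax, "Maximum likelihood localization of multiple sources by alternating projection," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

[13] B. Mamandipoor, D. Ramasamy, and U. Madhow, "Newtonized orthogonal matching pursuit: Frequency estimation over the continuum," arXiv:1509.01942, 2015.

[14] J. Zhu, L. Han, R. S. Blum, and Z. Xu, "Multi-snapshot Newtonized orthogonal matching pursuit for line spectrum estimation with multiple measurement vectors," arXiv:1802.01266, 2018.

[15] Y. Han, Z. Huang, Y. Wang, and R. Zhang, "Performance analysis of OMP in super-resolution," arXiv:2208.09111, 2022.

[16] A. Eftekhari and M. B. Wakin, "Greed is super: A fast algorithm for super-resolution," arXiv:1511.03385, 2015.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

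[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
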